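# Sharp Limits of Local Formulas for Drift-Diffusion Response Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Extended Drift-Diffusion Model (ExtDDM) of Grivol, Halaburda and Tuzhilin approximates a response-time density by a *local* formula. It uses only the current time, the current drift, and the distance $b(t)$ from the mean evidence to the threshold. We determine how well any such formula can rank drifts by the probability of an eventual response, when the threshold is high and that probability is small. Consider bounded drifts for which $b(t)/t^p$ is nonincreasing, where $p>1/2$. Every local formula rates some drift at least as highly as another that is nearly $2p$ times as likely to produce a response. The example needs only a deadline that is a large constant multiple of the threshold. Without a deadline, the factor $2p$ is sharp, and the worst-case factor of ExtDDM itself is exactly $\max\{2p,4p-2\}$. ExtDDM is therefore an optimal local formula precisely when $p\le1$. Under bounded drift alone, no local formula has a finite guarantee, but keeping one running minimum gives a universal constant factor at every threshold and deadline.

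## 1. Introduction

A platform that schedules notifications has to compare the response probabilities produced by different streams of signals. In a drift-diffusion model (DDM), each stream determines a time-varying drift. The response probability is then the probability that Brownian motion crosses a curve, which rarely has a closed form.

Grivol et al. (2026) address this with ExtDDM, whose density is an explicit function of the present drift and its integral. They justify it by letting the threshold grow on a fixed time window, and they use it to rank schedules of nudges. The model is also defined on an unbounded horizon, where negative drift allows a user never to respond.

An optimizer is free to exploit the errors of a formula, so a guarantee for ranking must be uniform over drifts. This raises two questions. How much can be lost by ranking with ExtDDM once the window grows with the threshold? Could a better formula of the same kind, perhaps a learned one, remove the loss? We answer both exactly for rare responses on an unbounded horizon.

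The obstruction comes from sorting. Take many boundaries, each with one dip at a different time, and sort their values at every instant. The sorted boundaries are built from the same pieces, so a local formula gives both families the same total. However, sorting turns isolated dips into long, nearly flat stretches, where the opportunities to cross overlap. The true total falls by a factor that we compute.

Our contributions are as follows.

1. **A lower bound for all local formulas.** When $b(t)/t^p$ is nonincreasing and $p>1/2$, every local formula misranks two bounded drifts by a factor arbitrarily close to $2p$. This happens at all sufficiently high thresholds $u$, with deadlines of order $u$. Any fixed number of local formulas can be made nearly equal on such a pair.

2. **Matching bounds.** For rare responses without a deadline, deleting the positive part from the ExtDDM integrand attains the factor $2p$. ExtDDM attains it for $p\le1$ and loses exactly $4p-2$ for $p>1$. The case $p=1$ corresponds to the standing hypothesis of Proposition 3.4 of Grivol et al. There the factor is two, and no local formula improves on it.

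3. **A nonlocal repair.** Integrating the ExtDDM density only over times when $b(t)/t$ is at its running minimum gives a constant-factor ranking rule for all bounded drifts, thresholds and deadlines.

## 2. Background and Previous Work

In the single-boundary Go/No-Go model (Gomez et al., 2007), a user acts when accumulated noisy evidence first reaches a threshold. Grivol et al. (2026) let external signals enter through the drift. Their density is the positive part of the *tangent approximation* (Strassen, 1967; Daniels, 1974), normalized if its mass exceeds one. We study the first response, on which their timing objective depends.

### 2.1. Related work

Three lines of research are relevant.

First, the tangent approximation and related integrals are asymptotically exact for receding boundaries under regularity conditions (Cuzick, 1981; Jennen & Lerche, 1981; Lerche, 1986; Hüsler, 1990). We allow the drift to change on the time scale of a single crossing, where that conclusion fails.

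Second, some bounds need little regularity. The closest is the inequality behind Kolmogorov's test in Itô & McKean (1965, §1.8). After time inversion, it is our bound $P_a\le2I_a$ for nonincreasing $b(t)/t$, and we claim no novelty for that case. Benjamini et al. (1995) estimate hitting probabilities within a factor of two by a capacity, which requires optimizing over measures. Downes & Borovkov (2008) bound first-passage densities by comparison with lines.

Third, the tangent approximation has been refined through hazard rates (Roberts & Shortland, 1995), iterated integrals (Durbin, 1992) and Taylor expansion in the boundary (Liang, 2026). Liu et al. (2025) instead propagate the evidence distribution numerically. Our lower bound limits refinements that stay local. It does not limit methods that couple different times.

To our knowledge, the lower bound over all local formulas and the resulting optimal factors are new. The two constants whose ratio is $2p$ are classical constants of Pickands (1969) and Piterbarg (1996). Sorting is the uncrossing operation familiar from submodular functions (Lovász, 1983). Counting one peak per cluster of crossings follows the viewpoint of Aldous (1989).

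## 3. Model

The evidence process is $Z_t=B_t+\int_0^t\mu(s)\,ds$, where $B$ is standard Brownian motion. The user responds when $Z$ first reaches $u>0$. We fix $M>0$ and keep the assumptions of Grivol et al.:

**A1.** The drift $\mu$ is Riemann integrable on bounded intervals.

**A2.** $|\mu(t)|<M$ for all $t$.

Define the boundary and the probability of a response by time $a$:

$$b(t)=u-\int_0^t\mu(s)\,ds,\qquad P_a(b)=\mathbb P\big(B_t\ge b(t)\text{ for some }t\le a\big).$$

Let $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. The ExtDDM mass before normalization is

$$I_a(b)=\int_0^a\frac{[b(t)+t\mu(t)]^+}{t^{3/2}}\,\phi\!\left(\frac{b(t)}{\sqrt t}\right)dt.\tag{1}$$

We also use the integral from Kolmogorov's test and the endpoint probability,

$$K_a(b)=\int_0^a\frac{b(t)^+}{2t^{3/2}}\,\phi\!\left(\frac{b(t)}{\sqrt t}\right)dt,\qquad q_a(b)=\bar\Phi\!\left(\frac{b(a)}{\sqrt a}\right).$$

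If $b>0$, deleting the positive part from (1) gives $K_a+q_a$. We drop the subscript when $a=\infty$.

For $p>1/2$, let $\mathcal B_p(u)$ be the set of boundaries with threshold $u$ that satisfy A1, A2 and the following condition.

**A3($p$).** The function $b(t)/t^p$ is nonincreasing. Equivalently, $p\,b(t)+t\mu(t)\ge0$ almost everywhere.

This condition limits how fast inhibition can move the user away from the threshold. Proposition 3.4 of Grivol et al. assumes A3(1) with strict inequality.

**Definition 3.1.** A *local score* is a functional

$$G(b)=\int_0^\infty g\big(t,b(t),\mu(t)\big)\,dt\in[0,\infty],$$

where $g\ge0$ is Borel measurable. The function $g$ may depend on $u$, $M$, $p$ and the deadline.

Both $I_a$ and $K_a$ are local scores. A model with a hazard rate of the form $g(t,b(t),\mu(t))$ also ranks drifts by a local score.

**Definition 3.2.** The *ranking loss* of $G$ for rare responses is

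$$\mathcal L_p(G)=\lim_{\varepsilon\downarrow0}\ \limsup_{u\to\infty}\ \sup\frac{P(b)}{P(\tilde b)}.$$

The supremum is over $b,\tilde b\in\mathcal B_p(u)$ such that $G(\tilde b)\ge G(b)$ and $P(b),P(\tilde b)\le\varepsilon$.

### 3.1. Main Lower Bound

**Theorem 3.3.** *For every $p>1/2$, every local score satisfies $\mathcal L_p(G)\ge2p$. Moreover,*

$$\mathcal L_p(K)=2p,\qquad\mathcal L_p(I)=\max\{2p,\,4p-2\}.$$

Letting $p\uparrow1$ shows that the factor two is unavoidable even under the strict form of A3(1). Letting $p\to\infty$ shows that no local score has finite loss under A1 and A2 alone.

All proofs are in the Appendix. The lower bound follows from the next result.

**Theorem 3.4.** *Fix $p>1/2$, $\varepsilon\in(0,1)$ and an integer $d\ge1$. There are constants $A$ and $u_0$ such that the following holds for all $u\ge u_0$ and all $a\in[Au,\infty]$. Call a pair $b,\tilde b\in\mathcal B_p(u)$ separated if*

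$$P_a(b)\ge(2p-\varepsilon)P_a(\tilde b)\qquad\text{and}\qquad P(b),P(\tilde b)\le\varepsilon.$$

*(i) For every local score $G$, some separated pair satisfies $G(\tilde b)\ge G(b)$.*

*(ii) For any local scores $G_1,\dots,G_d$, some separated pair satisfies*

$$(1+\varepsilon)^{-1}G_l(b)\le G_l(\tilde b)\le(1+\varepsilon)G_l(b),\qquad l=1,\dots,d.$$

By part (ii), a fixed formula assembled from local scores by sums, products, quotients and powers takes nearly equal values on a separated pair.

### 3.2. Matching Bounds

In the next theorem and in Section 4, $o(1)$ tends to zero with the response probability. It is uniform in the drift, $u$, $M$ and $a$, and may depend on $p$.

**Theorem 3.5.** *Assume A1 and A2.*

*(i) For every finite $a$,*

$$(1-o(1))\big(K_a+\tfrac12q_a\big)\le P_a\le2I_a.$$

*The upper bound does not require $P_a$ to be small.*

*(ii) Under A3($p$) with $p>1/2$,*

$$(1-o(1))K\le P\le(2p+o(1))K.$$

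*When $P$ is sufficiently small, we also have $q_a\to0$ as $a\to\infty$, $I=K$ if $p\le1$, and $I\le(2p-1)K$ if $p\ge1$.*

In the regime of Definition 3.2 it follows that $I<1$. The normalizing constant of ExtDDM is then one, so $I$ is the response probability that ExtDDM actually reports. It also follows that $K$ is the integral (1), over the whole horizon, with the positive part deleted.

The deadline in Theorem 3.4 has the smallest possible order.

**Proposition 3.6.** *Under A1 and A2, $P_a/I_a\to1$ uniformly as $Ma/u\to0$.*

## 4. Timing Optimization with a Running Minimum

Let $J_a(b)$ be the integral (1) restricted to the times $t$ at which

$$\frac{b(t)}t=\min_{0<s\le t}\frac{b(s)}s.$$

Computing $J_a$ requires storing one extra number. It is not a local score, and it avoids the unbounded loss found above.

**Theorem 4.1.** *There is a universal constant $c>0$ such that, under A1 and A2, for all $u>0$ and $a\in(0,\infty]$,*

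$$c\min\{1,J_a\}\le P_a\le2J_a\qquad\text{and}\qquad P_a\ge\big(\tfrac12-o(1)\big)J_a.$$

*If A3(1) holds up to time $a$, then $J_a=I_a$ and $\frac12$ can be replaced by $\frac23$.*

**Corollary 4.2.** *Consider any set of nudge schedules whose drifts satisfy A1 and A2. Let $P^*$ be the supremum of $P_a$ over this set. A schedule that maximizes $J_a$ has response probability at least $cP^*/2$, and at least $(\frac14-o(1))P^*$ as $P^*\to0$. If every schedule satisfies A3(1) up to time $a$, a maximizer of $I_a$ achieves at least $(\frac13-o(1))P^*$.*

The corollary follows by applying Theorem 4.1 to the maximizer $\hat b$ and using $P^*\le\min\{1,2J_a(\hat b)\}$.

## 5. Conclusion

For rare responses without a deadline, the best ranking loss of a local formula on $\mathcal B_p(u)$ is exactly $2p$. ExtDDM achieves it when $p\le1$. For larger $p$, its positive part increases the loss to $4p-2$.

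Three questions remain open. With long finite deadlines and $p=1$, we only place the optimal factor between two and three. We do not determine the factor at a fixed value of $Ma/u$, which includes the longest windows allowed by Definition 4.1 of Grivol et al. Finally, our examples use general drifts, and a fixed nudge kernel may admit a better guarantee.

## Impact Statement

This work is theoretical. It identifies when a tractable model can misjudge the effect of interventions on users.

# A. Proofs

*Table 1. Notation*

| Symbol | Description |
|---|---|
| $t=e^{2r}$, $a=e^{2R}$ | Logarithmic time and deadline |
| $U_r=e^{-r}B_{e^{2r}}$ | Stationary Ornstein–Uhlenbeck process |
| $F(r)=e^{-r}b(e^{2r})$ | Profile of the boundary $b$ |
| $\theta=2p-1$, $\kappa=1+1/\theta$ | Constants with $\kappa\theta=2p$ |
| $Y_\theta=\sup_{r\ge0}e^{-\theta r}U_r$ | Equal to $\sup_{t\ge1}B_t/t^p$ |
| $X_s=\exp(\sqrt2B_s-s)$ | Martingale with mean one |

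## A.1. Preliminaries

In this appendix a boundary is any Lipschitz function on $[0,\infty)$ with $b(0)>0$. A response by time $a$ means that $U_r\ge F(r)$ for some $r\le R$. Condition A3($p$) becomes $F'\le\theta F$. Since $F(r)\to\infty$ as $r\to-\infty$, a change of variables gives

$$I_a=\int_{-\infty}^R[F-F']^+\phi(F)\,dr,\quad K_a=\int_{-\infty}^RF^+\phi(F)\,dr,\quad q_a=-\int_{-\infty}^RF'\phi(F)\,dr.\tag{2}$$

Considering one time at a time shows that

$$q_a\le P_a\qquad\text{and}\qquad F\ge\bar\Phi^{-1}(P_a)\ \text{ on }(-\infty,R].\tag{3}$$

We use three published facts.

**F1** (Pickands, 1969; Piterbarg, 1996). For fixed $T>0$, $\mathbb P(\max_{[0,T]}U\ge x)\sim Tx\phi(x)$ as $x\to\infty$. Also, $\mathbb E\max_{[0,T]}X\sim T$ as $T\to\infty$.

**F2** (Borell, 1975; Ehrhard, 1983). Let $Y$ be the supremum of a continuous, almost surely bounded, centered Gaussian process with variances at most $\sigma^2$. Then $\mathbb P(Y>x)\le\exp(-(1-o(1))x^2/(2\sigma^2))$ as $x\to\infty$, and $x\mapsto\Phi^{-1}(\mathbb P(Y\le x))$ is concave.

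**F3** (Nelson, 1973). If $N_1,N_2$ are jointly Gaussian standard normal variables with correlation $\varrho\ge0$, then $\mathbb E[f_1(N_1)f_2(N_2)]\le\|f_1\|_{1+\varrho}\|f_2\|_{1+\varrho}$, with norms taken under the standard normal law.

Suppose that an event $E_1$ depends on $U$ up to time $r$, and $E_2$ depends on $U$ from time $r+\Delta$ onward. Apply the Markov property and F3 to the $[0,1]$-valued functions $\mathbb P(E_1\mid U_r)$ and $\mathbb P(E_2\mid U_{r+\Delta})$. This gives

$$\mathbb P(E_1\cap E_2)\le\big(\mathbb P(E_1)\mathbb P(E_2)\big)^{1/(1+e^{-\Delta})}.\tag{4}$$

**Lemma A.1.** *As $x\to\infty$, $\mathbb P(Y_\theta>x)\sim\kappa\bar\Phi(x)$. For large $x$, the law of $Y_\theta$ has a density asymptotic to $\kappa\phi(x)$. For $\theta=1$, the density is exactly $2\phi(x)\mathbf 1_{x>0}$.*

*Proof.* For $\beta>1/2$, condition on $B_1$ and use the probability of ever crossing a line:

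$$\mathbb P\Big(\sup_{t\ge1}\frac{B_t}{1+\beta(t-1)}>x\Big)=\bar\Phi(x)+\int_0^\infty\phi(x-v)e^{-2\beta xv}\,dv\sim\frac{2\beta}{2\beta-1}\bar\Phi(x).$$

For any $\eta>0$, both this process and $B_t/t^p$ have variance bounded away from one on $t\ge1+\eta$. By F2, that range contributes $o(\bar\Phi(x))$. Given $1/2<\beta_1<p<\beta_2$, choose $\eta$ so that

$$1+\beta_1(t-1)\le t^p\le1+\beta_2(t-1)\quad\text{on }[1,1+\eta].$$

Letting $\beta_1,\beta_2\to p$ gives the tail asymptotic.

Put $\xi(x)=x-\Phi^{-1}(\mathbb P(Y_\theta\le x))$. This function is convex by F2. The relation $\bar\Phi(x-\xi(x))\sim\kappa\bar\Phi(x)$ forces $\xi\to0$, and convexity then gives $\xi'\to0$. The density is therefore

$$(1-\xi')\,\phi(x-\xi)\sim x\,\bar\Phi(x-\xi)\sim\kappa\phi(x).$$

Finally, time inversion shows that $Y_1$ has the law of $\max_{[0,1]}B$. ∎

For a continuous function $h$ on an interval $D\subset[0,\infty)$, define

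$$\mathcal H(h)=\mathbb E\sup_{s\in D}X_se^{-h(s)}.$$

This quantity is subadditive over pieces of $D$. It is unchanged when $h$ and $D$ are translated within $[0,\infty)$, because $X$ has independent multiplicative increments of mean one. The supremum of $\sqrt2B_s-(1+\theta)s$ is exponential with rate $1+\theta$, so

$$\mathcal H(h)=\kappa\quad\text{for }h(s)=\theta s\text{ on }[0,\infty).\tag{5}$$

The next lemma is a standard form of Pickands' lemma.

**Lemma A.2.** *If $h\ge0$ is continuous on $[0,T]$, then as $x\to\infty$,*

$$\mathbb P\big(U_{s/x^2}\ge xe^{h(s)/x^2}\text{ for some }s\in[0,T]\big)\sim\mathcal H(h)\,\bar\Phi(x).$$

*Proof.* Write $U_0=x-v/x$. The variable $v$ has density $x^{-1}\phi(x)e^{v-v^2/(2x^2)}$. Given $v$, the process $x(U_{s/x^2}-x)$ has the law of

$$x^2(e^{-s/x^2}-1)+e^{-s/x^2}\big(B_{x^2(e^{2s/x^2}-1)}-v\big),$$

which converges uniformly to $B_{2s}-s-v$. The rescaled boundary $x^2(e^{h/x^2}-1)$ converges uniformly to $h$. For large $x$, a crossing requires $\max_{[0,3T]}B\ge v$, which provides an integrable bound. By dominated convergence, the probability divided by $\phi(x)/x$ tends to

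$$\int_{\mathbb R}e^v\,\mathbb P\Big(\max_{s\le T}\big(B_{2s}-s-h(s)\big)\ge v\Big)dv=\mathcal H(h).\qquad∎$$

## A.2. Proof of Theorem 3.4

Let $\lambda$ be a large integer, and put $m=\lambda^2$ and $\delta=1/\lambda$. Unless stated otherwise, $o(1)$ in this subsection refers to $\lambda\to\infty$ with $p$ and $d$ fixed.

**Step 1: dips and their order statistics.** Define

$$V(s)=\min\big\{\lambda,\ \max\{-\lambda^2s,\ \theta s\}\big\}.$$

This function falls from $\lambda$ to $0$ on $[-\delta,0]$ and returns to $\lambda$ with slope $\theta$. On $D=[0,\lambda+\lambda/\theta]$, let $V_j(s)=V(s-j\delta)$ for $1\le j\le m$. Let $W_1\le\dots\le W_m$ be the pointwise order statistics of $V_1,\dots,V_m$. All these functions are continuous and piecewise linear, have slopes in $\{-\lambda^2,0,\theta\}$, and equal $\lambda$ at both ends of $D$.

We claim that, uniformly in $j$,

$$\mathcal H(V_j)=\kappa+o(1),\qquad\sum_{i=1}^m\mathcal H(W_i)\le(1+o(1))\frac m\theta.\tag{6}$$

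The rising part of $V_j$ gives $\mathcal H(V_j)\ge\kappa-o(1)$, by (5) and monotone convergence. In the other direction,

$$V_j(s)<\lambda\quad\Longrightarrow\quad s>(j-1)\delta\ \text{ and }\ V_j(s)\ge\theta(s-j\delta).\tag{7}$$

Together with (5) and F1, this gives $\mathcal H(V_j)\le e^{\theta\delta}\kappa+O(\lambda e^{-\lambda})$.

Now suppose that $W_i(s)<\lambda$. At least $i$ indices $j$ satisfy $V_j(s)\le W_i(s)$. By (7) and $m\delta=\lambda$, each of them has $j\delta\le\min\{s,\lambda\}+\delta$. The smallest therefore has $j\delta\le\min\{s,\lambda\}-(i-2)\delta$. Using (7) again,

$$W_i(s)\ge\min\big\{\lambda,\ \theta(i-2)\delta+\theta(s-\lambda)^+\big\}.$$

Split $D$ at $s=\lambda$ and apply F1 and (5). Uniformly in $i$,

$$\mathcal H(W_i)\le e^{-\theta(i-2)\delta}\big((1+o(1))\lambda+\kappa\big)+O(\lambda e^{-\lambda}).$$

The sum over $i$ is at most $(1+o(1))\lambda/(\theta\delta)=(1+o(1))m/\theta$. This proves (6).

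**Step 2: patterns.** Let $1\le n\le\lambda^4$. Place $nm$ translates of $D$, called *slots*, in an interval $[0,T]$, with gaps of length $\lambda$ between them. The length $T$ is polynomial in $\lambda$. Group the slots into $n$ *blocks* of $m$ consecutive slots.

Each block is given a type, $V$ or $W$, and a shift $\sigma\in\{1,\dots,m\}$. Its $k$-th slot is filled with a translate of $V_{k+\sigma}$ or $W_{k+\sigma}$, with indices taken modulo $m$. Setting the value to $\lambda$ in the gaps gives a *pattern* $h$ on $[0,T]$.

If there are $n_V$ blocks of type $V$ and $n_W$ of type $W$, then (6) and subadditivity give

$$\mathcal H(h)\le(1+o(1))\,m\,(n_V\kappa+n_W/\theta).\tag{8}$$

Here the gaps contribute only $O(Te^{-\lambda})$.

Next suppose that $\nu\ge1$ slots hold functions $V_j$, and $h=\lambda$ elsewhere. We claim that

$$\mathcal H(h)=(1+o(1))\,\nu\kappa.\tag{9}$$

The upper bound is again subadditivity. For the lower bound, let $S_k$ be the supremum of $Xe^{-h}$ over the $k$-th filled slot. Then

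$$\max_kS_k\ge\sum_kS_k-\sum_{j<k}\sqrt{S_jS_k}.$$

For $j<k$, let $s_1$ be the right end of slot $j$ and $s_2$ the left end of slot $k$. The variables $S_jX_{s_1}$, $X_{s_2}/X_{s_1}$ and $S_k/X_{s_2}$ are independent, and their product is $S_jS_k$. Since $\mathbb E\sqrt{X_s}=e^{-s/4}$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sqrt{S_jS_k}\le e^{-\lambda/4}\sqrt{\mathbb ES_j\,\mathbb ES_k}.$$

There are only polynomially many pairs, so (9) follows.

**Step 3: realization by bounded drifts.** Put $\vartheta=\min\{\theta,1\}$. Extend $h$ by $h(s)=\lambda-s$ for $s<0$ and $h(s)=\lambda+\vartheta(s-T)$ for $s>T$. Fix $A\ge2(\lambda^2+\theta+2)/M$. Given $u$, set

$$x=\sqrt{2u/A},\qquad\bar x=xe^{\lambda/x^2},\qquad e^{r_0}=u/\bar x.$$

Let $b_h$ be the boundary with profile

$$F(r)=x\exp\big(h(s)/x^2\big),\qquad s=x^2(r-r_0).$$

Then $F'/F=h'\le\theta$, so A3($p$) holds. For $r\le r_0$ we have $b_h=u$. The drift $\mu=-(1+h')\,b_h/(2t)$ is piecewise continuous.

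Let $u\to\infty$ with $\lambda$ fixed. Uniformly over $s\in[0,T]$, we have $t\sim Au/2$ and $b_h\sim u$. For $s>T$, the ratio $b_h/t$ is nonincreasing. For all large $u$, it follows that $|\mu|<M$, so $b_h\in\mathcal B_p(u)$. The pattern also ends before time $Au$.

By stationarity and reversibility of $U$, a crossing with $s\notin[0,T]$ has probability at most $\mathbb P(Y_1\ge\bar x)+\mathbb P(Y_\vartheta\ge\bar x)$. Also, $\bar\Phi(\bar x)\sim e^{-\lambda}\bar\Phi(x)$. For fixed $\lambda$ there are finitely many patterns. Lemmas A.1 and A.2 therefore give, for all large $u$, all patterns and all $a\in[Au,\infty]$,

$$\left|\frac{P_a(b_h)}{\bar\Phi(x)}-\mathcal H(h)\right|\le(4+1/\vartheta)\,e^{-\lambda}.\tag{10}$$

In particular, $P(b_h)\to0$ as $u\to\infty$.

**Step 4: local scores do not detect sorting.** The interval $D$ splits into finitely many pieces on which the $V_j$ are affine and keep their order. On each piece, the list $(W_i,W_i')_i$ is a permutation of the list $(V_j,V_j')_j$. At a given time, $(b_h,\mu)$ is a fixed function of $(h,h')$. As $\sigma$ varies, each slot of a block receives each index once. Hence:

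> **(B)** For every local score and every block, the contribution of the block, averaged over its $m$ shifts, is the same for type $V$ and type $W$.

*Proof of (i).* Take $n=1$. By (B), some type-$W$ pattern $\tilde h$ scores at least as highly as some type-$V$ pattern $h$. By (8)–(10),

$$\frac{P_a(b_h)}{P_a(b_{\tilde h})}\ge\kappa\theta-o(1)=2p-o(1).$$

Choose $\lambda$ large, then $A$, then $u_0$. None of these choices depends on the score.

*Proof of (ii).* Take $n=\lambda^4$ and $N=\lambda^3$, with $\lambda>d$. Let $\bar v_{k,l}$ be the average contribution of block $k$ to $G_l$, as in (B).

For $l=1,\dots,d$ in turn, reserve the $N$ blocks with the largest $\bar v_{k,l}$ among those not yet reserved. Give each of them type $V$ and a shift whose contribution to $G_l$ is at least its average. Both patterns use these same reserved blocks. Fill all other blocks with type $V$ in $h$ and type $W$ in $\tilde h$, using independent uniform shifts.

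By (B), $G_l(b_h)$ and $G_l(b_{\tilde h})$ have a common mean $\Gamma_l$. Every unreserved block satisfies $\bar v_{k,l}\le\Gamma_l/N$. If $\Gamma_l=\infty$, the parts shared by the two boundaries already make both scores infinite. If $\Gamma_l=0$, both scores vanish.

In the remaining case, an unreserved block contributes between $0$ and $m\bar v_{k,l}$. Each of the two scores thus has variance at most

$$m\sum_{k\text{ unreserved}}\bar v_{k,l}^{\,2}\le\frac{m\Gamma_l^2}{N}=\frac{\Gamma_l^2}\lambda.$$

If $\lambda>18d/\varepsilon^2$, Chebyshev's inequality gives shifts for which all $2d$ scores are within relative distance $\varepsilon/3$ of their means. Corresponding scores then agree within a factor $1+\varepsilon$.

Only $dN=o(n)$ blocks were reserved. Thus $\mathcal H(h)\sim nm\kappa$ and $\mathcal H(\tilde h)\le(1+o(1))nm/\theta$. By (10), the pair is separated when $\lambda$, and then $u$, is large. ∎

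## A.3. Uniform Bounds

**Lemma A.3.** *Let $a<\infty$, and suppose that $F'\le\theta F$ on $(-\infty,R]$. Suppose also that the law of $Y_\theta$ has density at most $C\phi$ on $(x_0,\infty)$, where $x_0<\min_{r\le R}F(r)$. Then*

$$P_a\le C\int_{-\infty}^R(\theta F-F')\,\phi(F)\,dr.$$

*Proof.* Put $y(r)=e^{-\theta r}F(r)$ and $Y(r)=\sup_{v\ge r}e^{-\theta v}U_v$. Both are nonincreasing for $r\le R$, and $e^{\theta r}Y(r)$ has the law of $Y_\theta$.

Take a grid $r_0<\dots<r_n=R$. A crossing in $[r_{j-1},r_j]$ implies $Y(r_{j-1})\ge y(r_j)$. Consider the least $j$ for which this inequality holds. If $j\ge2$, then $Y(r_{j-1})\le Y(r_{j-2})<y(r_{j-1})$. The probability of a crossing in $[r_0,R]$ is therefore at most

$$\mathbb P\big(Y_\theta\ge F(r_0)\big)+\sum_{j=1}^n\mathbb P\big(y(r_j)\le Y(r_{j-1})<y(r_{j-1})\big).$$

For a fine enough grid, the $j$-th summand is at most

$$C\int_{r_{j-1}}^{r_j}e^{\theta r_{j-1}}\,\phi\big(e^{\theta r_{j-1}}y(r)\big)\,\big(-y'(r)\big)\,dr.$$

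Let the mesh tend to zero and use $-e^{\theta r}y'=\theta F-F'$. Then let $r_0\to-\infty$. ∎

**Lemma A.4.** *Uniformly over all boundaries and finite $a$, we have $K_a+q_a/2\le(1+o(1))P_a$ as $P_a\to0$.*

*Proof.* Call $r$ a *peak* if $U_r=\max_{[r-4,r+4]}U$. Almost surely, the maxima of $U$ over disjoint closed intervals with endpoints in $R+\mathbb Q$ are distinct. Distinct peaks are therefore more than $4$ apart.

By stationarity, the point process of peaks and their heights has mean measure $dr\otimes\rho$ for some finite measure $\rho$. If $U$ reaches $x$ on $[-4,5]$ but not on $[-4,0]\cup[1,5]$, then $(0,1)$ contains a peak of height at least $x$. By F1,

$$\rho[x,\infty)\ge(9-4-4-o(1))\,x\phi(x)\qquad(x\to\infty).$$

For $k\ge0$, let $D_k=(R-k-1,R-k]$. Let $C_k$ be the event that $U\ge F$ somewhere in $D_k$. Let $Q_k\subset C_k$ be the event that this happens at a peak. Each $D_k$ contains at most one peak, so by (2) and (3),

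$$\sum_k\mathbb P(Q_k)=\int_{-\infty}^R\rho[F(r),\infty)\,dr\ge(1-o(1))K_a.$$

Define also

$$Q_*=\Big\{U_R\ge F(R),\ \max_{[R,R+2]}U>\max_{[R-2,R]}U\Big\}\subset C_0.$$

Almost surely both maxima exceed $U_R$, and hence they are distinct. Reflection of time about $R$ then gives $\mathbb P(Q_*)=q_a/2$. A peak in $D_0\cup D_1$ rules out $Q_*$.

Replace $Q_0$ by $Q_0\cup Q_*$. Consecutive events $Q_k$ remain almost surely disjoint, so Bonferroni's inequality gives

$$(1-o(1))K_a+\tfrac12q_a\le P_a+\sum_{k\ge j+2}\mathbb P(C_j\cap C_k).\tag{11}$$

It remains to bound the last sum. Put $\pi_k=\mathbb P(C_k)\le P_a$. For $\Delta=k-j-1\ge1$, put $z=\pi_j\pi_k$. If $z\ge\exp(-e^\Delta)$, then (4) gives $\mathbb P(C_j\cap C_k)\le z^{1-e^{-\Delta}}\le ez$. Otherwise, since $1/(1+e^{-1})>0.7$,

$$\mathbb P(C_j\cap C_k)\le z^{1/2}z^{1/10}z^{1/10}\le\frac{\pi_j+\pi_k}2\,P_a^{1/5}\exp(-e^\Delta/10).$$

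We have $\sum_{\Delta\ge1}\exp(-e^\Delta/10)<2$. Therefore, over any finite set of indices with $\sum\pi_k=S$,

$$\sum_{k\ge j+2}\mathbb P(C_j\cap C_k)\le2S^2+2P_a^{1/5}S.\tag{12}$$

Suppose that the $\pi_k$ with indices of one parity sum to more than $2P_a$. Then some finite subset of them has $S\in(2P_a,3P_a]$. Bonferroni's inequality and (12) give $P_a\ge S(1-6P_a-2P_a^{1/5})$, which is impossible for small $P_a$.

Thus $\sum_k\pi_k\le4P_a$. By (12), the last sum in (11) is $O(P_a^{6/5})$. ∎

**Lemma A.5.** *For $a<\infty$, define*

$$b^*(t)=t\min_{0<s\le\min\{t,a\}}\frac{b(s)}s,\qquad b^*(0)=b(0).$$

*Then $b^*$ is a boundary satisfying A3(1), and*

$$I(b^*)=I_a(b^*)=J_a(b),\qquad P_a(b)\le2J_a(b),\qquad P(b^*)\le2P_a(b).$$

*Proof.* The function $b(t)/t$ decreases near zero, so $b^*=b$ there. Before time $a$, the derivative of its running minimum equals $(b/t)'$ almost everywhere on the set where the two agree. Elsewhere, and after time $a$, we have $(b^*/t)'=0$. Hence $b^*$ is Lipschitz and satisfies A3(1). The identities for $I$ follow from $b+t\mu=-t^2(b/t)'$.

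Since $b^*\le b$ on $[0,a]$, Lemma A.3 with $\theta=1$ and $C=2$ gives $P_a(b)\le P_a(b^*)\le2J_a(b)$.

For the last claim, use the Brownian motion $\hat B_s=sB_{1/s}$. Put

$$\gamma(s)=s\,b(1/s),\qquad\gamma^*(s)=\min\{\gamma(v):v\ge\max\{s,1/a\}\}.$$

Let $\zeta$ be the first $s\ge0$ with $\hat B_s\ge\gamma^*(s)$. A crossing of $b^*$ implies $\zeta<\infty$. On that event, let $\zeta'\ge\max\{\zeta,1/a\}$ be the first point that attains the minimum defining $\gamma^*(\zeta)$.

The time $\zeta'$ is determined by $\zeta$. By the strong Markov property, $\hat B_{\zeta'}\ge\hat B_\zeta\ge\gamma(\zeta')$ with conditional probability at least $1/2$. This is a crossing of $b$ at time $1/\zeta'\le a$. ∎

*Proof of Theorem 3.5.* Part (i) follows from Lemmas A.4 and A.5, since $J_a\le I_a$.

For part (ii), let $P$ be small, so that $F$ is large by (3). Letting $a\to\infty$ in Lemma A.4 gives $K\le(1+o(1))P$. By (2) and A3($p$),

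$$\theta K_a+q_a=\int_{-\infty}^R(\theta F-F')\,\phi(F)\,dr$$

is nondecreasing in $a$. Hence $q_a$ converges. Its limit is zero, since otherwise $F$ would have a finite positive limit and $K$ would be infinite.

Lemmas A.1 and A.3, together with (3), give $P_a\le(\kappa+o(1))(\theta K_a+q_a)$. Letting $a\to\infty$ yields $P\le(2p+o(1))K$.

If $\theta\le1$, then $F-F'\ge0$, so $I_a=K_a+q_a$ and $I=K$. If $\theta\ge1$, then $[F-F']^+\le\theta F-F'$, so $I\le\theta K$. ∎

This proof applies to every Lipschitz boundary, and in particular to $b^*$.

*Proof of Theorem 4.1.* By monotone convergence, it suffices to treat finite $a$. The upper bound is in Lemma A.5. When $P_a(b)$ is small, that lemma and Theorem 3.5(ii) with $p=1$ give

$$J_a(b)=I(b^*)=K(b^*)\le(1+o(1))P(b^*)\le(2+o(1))P_a(b).$$

In particular, there is a universal $c\in(0,1/3]$ such that $P_a\le c$ implies $J_a\le3P_a$. This proves $P_a\ge c\min\{1,J_a\}$.

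If A3(1) holds up to time $a$, then $b(t)/t$ is always at its running minimum, so $J_a=I_a$. For small $P_a$, Lemma A.4 and (3) give

$$I_a=\big(K_a+\tfrac12q_a\big)+\tfrac12q_a\le\big(\tfrac32+o(1)\big)P_a.\qquad∎$$

*Proof of Proposition 3.6.* Here $o(1)$ refers to $Ma/u\to0$. On $(0,a]$ we have $F'/F=2tb'/b-1=-1+o(1)$. By (2), $I_a=(2+o(1))q_a$.

On $[0,a]$, the boundary lies between the two lines through $(a,b(a))$ with slopes $\pm M$. Put $f=b(a)/\sqrt a$, and let $\mathcal R=\bar\Phi/\phi$ be the Mills ratio. The crossing probabilities of these lines are

$$q_a+\phi(f)\,\mathcal R\big(f\,(1\mp2Ma/b(a))\big).$$

On $(0,\infty)$, $\mathcal R(y)$ decreases and $y\mathcal R(y)$ increases. Both probabilities are therefore $(2+o(1))q_a$, uniformly in $f$. ∎

## A.4. Proof of Theorem 3.3

Theorem 3.4(i) with $a=\infty$ gives $\mathcal L_p(G)\ge2p$ for every local score.

If $K(\tilde b)\ge K(b)$ and both response probabilities are small, Theorem 3.5 gives

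$$P(b)\le(2p+o(1))K(b)\le(2p+o(1))K(\tilde b)\le(2p+o(1))P(\tilde b).$$

Thus $\mathcal L_p(K)=2p$. For $p\le1$ we have $I=K$, so $\mathcal L_p(I)=2p$ as well.

Now let $p>1$. If $I(\tilde b)\ge I(b)$ and both response probabilities are small, then

$$P(b)\le2I(b)\le2I(\tilde b)\le2\theta K(\tilde b)\le(2\theta+o(1))P(\tilde b).$$

Hence $\mathcal L_p(I)\le2\theta=4p-2$.

For the reverse inequality, use Section A.2 with $n=1$. Below, $o(1)$ means that $u\to\infty$ first and then $\lambda\to\infty$. On each descent, $F'=-\lambda^2F$. By (2), a descent contributes to $I$ exactly

$$(1+\lambda^{-2})\big(\bar\Phi(x)-\bar\Phi(\bar x)\big)=(1+o(1))\bar\Phi(x).$$

Every type-$V$ pattern has $m$ descents. By (B), (8) and (10), some type-$W$ boundary $\tilde b$ satisfies

$$I(\tilde b)\ge(1-o(1))\,m\bar\Phi(x),\qquad P(\tilde b)\le(1+o(1))\,m\bar\Phi(x)/\theta.$$

Fix $\eta\in(0,1)$. Build $b$ from the construction with slope $1$ in place of $\theta$, keeping the same $\lambda$, $A$ and $u$. Put dips in $\lfloor(1-\eta)m\rfloor$ slots, and leave the other slots at height $\lambda$. This boundary is positive and satisfies A3(1), so it belongs to $\mathcal B_p(u)$.

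The rising parts of its profile have $F'=F$ and contribute nothing to $I$. The flat parts and the initial part contribute $O(Te^{-\lambda})\bar\Phi(x)$. Counting descents, and applying (9) and (10) with $\kappa=2$, we obtain

$$I(b)=(1-\eta+o(1))\,m\bar\Phi(x),\qquad P(b)=\big(2(1-\eta)+o(1)\big)\,m\bar\Phi(x).$$

For large $\lambda$ and then large $u$, it follows that $I(\tilde b)>I(b)$, while $P(b)/P(\tilde b)\ge2\theta(1-\eta)-o(1)$. Both probabilities tend to zero as $u\to\infty$. Letting $\eta\to0$ gives $\mathcal L_p(I)\ge4p-2$. ∎
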